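# The Brown measure and the superlinear convergence curve of GMRES

Claude

*Autonomous unpublished manuscript*

## Abstract

For large Hermitian systems the superlinear convergence of Krylov methods can be predicted from the distribution of the eigenvalues. For nonnormal matrices this is impossible. We show that the role of the eigenvalues is taken over by the Brown measure, which is defined by the singular values of the shifted matrices.

We consider uniformly bounded $n\times n$ matrices for which these singular values have limiting distributions, and whose determinants are not exponentially smaller than these distributions predict. For every right-hand side, $n^{-1}$ times the logarithm of the relative GMRES residual at step $tn$ is asymptotically bounded by a concave function of $t$ that depends only on the Brown measure. Nothing is assumed about eigenvectors, Jordan blocks or Ritz values.

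If the Brown measure has a continuous potential, the bound is the exact limit whenever the volume spanned by the Krylov vectors is asymptotically maximal. This condition is also necessary if the support of the measure neither contains nor encloses the origin. Under the condition, the rate of convergence in each phase is determined by the part of the Brown measure that the Arnoldi matrix has not yet reproduced. We verify the condition in several situations, including Toeplitz matrices with an analytic Jordan symbol curve and a random starting residual.

## Introduction

In this paper we ask when, and by how much, GMRES [19] accelerates on a large nonsymmetric system. Van der Vorst and Vuik [23] proved that once some eigenvalues have been approximated by Ritz values, GMRES continues, up to a factor, at least as fast as for a system without these eigenvalues. Their estimate of the factor contains the condition number of a Jordan basis. They also point out that their analysis does not explain in which phase an eigenvalue will be approximated.

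For Hermitian matrices the question was answered by Kuijlaars [16] and by Beckermann and Kuijlaars [2], [3], building on work of Rakhmanov [18]. The unitary Arnoldi process is treated in [14]. An equilibrium problem for the limiting eigenvalue distribution tells which eigenvalues have been found after $tn$ steps, and a Green function gives the corresponding rate of convergence.

The usual argument transfers such estimates to nonnormal matrices only if the eigenvector condition number is $e^{o(n)}$. This already fails for simple Toeplitz matrices. In general any nonincreasing convergence curve is compatible with any nonzero eigenvalues [13], and the Ritz values can behave arbitrarily as well [10]. For nonnormal problems there are bounds based on pseudospectra and the field of values (see [11]), results for compact perturbations [17], [4], and results for random or randomly perturbed matrices [8], [21]. To our knowledge, none of these gives a counterpart of the Hermitian theory for general sequences of matrices.

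We obtain such a counterpart by replacing the eigenvalue distribution by the Brown measure $\sigma$ [6]. We assume that the matrices are uniformly bounded, that the singular values of their shifts have limiting distributions, and that the determinant has the size which these distributions predict. With $\sigma$ we associate a concave function $R$, and we prove the following.

1. For all starting residuals, $\|r_{\lfloor tn\rfloor}\|/\|r_0\|\le e^{nR(t)+o(n)}$ (Theorem 1).

For the remaining results we also assume that the potential of $\sigma$ is continuous.

2. The slope $-R'(t)$ is the Green function, at the origin, of a set $S(t)\subset\operatorname{supp}\sigma$. A constant nonzero slope occurs only if $\sigma$ is an equilibrium measure (Theorem 2).
3. The bound is attained for all $t$ if the Krylov volume is asymptotically maximal. The converse holds if $R$ is negative on $(0,1)$ (Theorem 3).
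4. If the Krylov volume is maximal, $S(t)$ is the support of what remains of $\sigma$ after the Brown measure of the Arnoldi matrices, with weight $t$, has been subtracted (Theorem 4).

Theorem 5 gives criteria for maximality of the Krylov volume. All results concern exact arithmetic and a number of steps proportional to $n$. They do not resolve factors $e^{o(n)}$.

The main difficulty is that a polynomial which is small on the spectrum need not be small at the matrix. We therefore do not construct residual polynomials. We split the Hessenberg form into the columns that have been computed and the rows that have not, and use that the logarithms of the two volumes are subharmonic functions of the shift. This is a matrix version of the duality between constrained and weighted equilibrium problems [9]. The Green function formula is of the type found by Buyarov and Rakhmanov [7], and our volume condition is modelled on the energy condition of Beckermann [1].

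Section 1 contains the matrix identities and the potential theory that we need. The convergence theorems are proved in Section 2. In Section 3 we apply them to Toeplitz matrices and to variants of an example from [23].

## 1 Definitions and Preliminaries

Norms are Euclidean, and $s_1(X)\ge s_2(X)\ge\cdots$ are the singular values of $X$. The product of the singular values of a rectangular matrix $X$ is denoted by $\operatorname{vol}X$, an empty product being 1. By the Cauchy–Binet formula, $\operatorname{vol}X$ is the norm of the vector of maximal minors. Hence $\log\operatorname{vol}X(z)$ is subharmonic if $X(z)$ is a polynomial in $z$.

Let $A\in\mathbb C^{n\times n}$ be nonsingular. We always normalize the starting residual so that $\|r_0\|=1$. The GMRES residuals satisfy

$$\|r_k\|=\min\{\|p(A)r_0\| : \deg p\le k,\ p(0)=1\}.$$

Arnoldi's method gives a unitary $Q$ with $Qe_1=r_0$ such that $H=Q^*AQ$ is upper Hessenberg, with subdiagonal entries $h_1,\dots,h_{n-1}\ge0$. After a breakdown we continue with any new orthogonal unit vector. The leading $k\times k$ block $H_k$ is the Arnoldi matrix, and its eigenvalues are the Ritz values. We put

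$$\pi_k=h_1\cdots h_k,\qquad D_k=\operatorname{vol}[r_0,Ar_0,\dots,A^kr_0]=\pi_1\cdots\pi_k .$$

For $0\le k\le n-1$, let $C_k(z)$ consist of the first $k$ columns of $H-zI$, and let $B_k(z)$ consist of its last $n-k-1$ rows.

**Lemma 1.** *We have*

$$\|r_k\|=\frac{\pi_k}{\operatorname{vol}C_k(0)},\qquad \pi_k\le\operatorname{vol}C_k(z), \tag{1}$$

$$|\det A|\le\|A\|\,\operatorname{vol}C_k(0)\,\operatorname{vol}B_k(0), \tag{2}$$

$$\operatorname{vol}C_k(z)\,\operatorname{vol}B_k(z)\le\prod_{i=1}^{n-1}s_i(A-zI). \tag{3}$$

**Proof:** The minor of $C_k(z)$ in rows $2,\dots,k+1$ equals $\pi_k$. This gives the inequality in (1), and also $\operatorname{vol}[e_1,C_k(0)]=\pi_k$. If $\pi_k>0$, then $\|r_k\|$ is the distance from $e_1$ to the range of $C_k(0)$, which is the quotient in (1). If $\pi_k=0$, then $r_k=0$.

Suppose that $z$ is not an eigenvalue. The kernel of $B_k(z)$ has dimension $k+1$ and contains $e_1,\dots,e_k$. Let $e_1,\dots,e_k,u$ be an orthonormal basis of this kernel, and extend it to a unitary matrix $W$. Then $(H-zI)W$ is block upper triangular, and

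$$|\det(A-zI)|=\operatorname{vol}C_k(z)\cdot d\cdot\operatorname{vol}B_k(z),$$

where $d$ is the distance from $(H-zI)u$ to the range of $C_k(z)$. Since $s_n(A-zI)\le d\le s_1(A-zI)$, we obtain (2) and (3). At eigenvalues, (3) follows by continuity. □

From now on $A=A_n$ runs through a sequence of nonsingular matrices of order $n\to\infty$, and $r_0$ depends on $n$. For a compactly supported measure $\mu$ we write $U_\mu(z)=\int\log|z-x|\,d\mu(x)$. Our basic assumption is the following.

**(A1)** There is an $M\ge1$ with $\|A_n\|\le M$. For each $z\in\mathbb C$, the empirical distribution of the singular values of $A_n-zI$ converges weakly to a measure $\rho_z$.

**Definition 1.** Put $U(z)=\int\log s\,d\rho_z(s)$. The *Brown measure* of the sequence is the probability measure $\sigma$ with $U_\sigma=U$.

This measure exists and is supported in $|z|\le M$. Indeed, the functions

$$\frac1{2n}\log\det\big((A_n-zI)^*(A_n-zI)+\varepsilon^2I\big)$$

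are subharmonic and equicontinuous, and their limits decrease to $U$ as $\varepsilon\to0$. So $U$ is subharmonic. For $|z|>M$ it is harmonic and equals $\log|z|+O(1/|z|)$, and the Riesz representation applies.

By Weyl's inequalities, changes of rank $o(n)$ or of norm $o(1)$ do not affect $\rho_z$. Since the logarithm is upper semicontinuous, we have for fixed $j\ge0$ and $z_n\to z$

$$\limsup_{n\to\infty}\frac1n\sum_{i=1}^{n-j}\log s_i(A_n-z_nI)\le U(z). \tag{4}$$

Two further assumptions will be stated where they are used.

**(A2)** $n^{-1}\log|\det A_n|\to U(0)>-\infty$.

**(A3)** $U$ is finite and continuous on $\mathbb C$.

Given (A1), assumption (A2) holds if $\|A_n^{-1}\|$ is bounded, but it also allows unbounded condition numbers. For Hermitian matrices $\sigma$ is the limiting eigenvalue distribution, and (A2) and (A3) correspond to assumptions made in [2].

**Definition 2.** For $0<t<1$, let $V_t(z)$ be the supremum of $v(z)$ over all subharmonic functions $v$ on $\mathbb C$, including $v\equiv-\infty$, such that

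$$v\le U\ \text{ on }\mathbb C,\qquad v(z)\le(1-t)\log|z|+O(1)\ \text{ as }z\to\infty.$$

We put $R(t)=V_t(0)-U(0)$ whenever $U(0)$ is finite.

Clearly $R$ is nonpositive and nonincreasing. Convex combinations of competitors show that it is concave.

**Lemma 2.** *Assume (A1) and (A3).*

1. *$V_t$ is continuous and $V_t=U_{\tau_t}+F(t)$. Here $F(t)$ is a constant, and $\tau_t$ is the measure of mass $1-t$ that maximizes*
$$\Phi(\tau)=\tfrac12\int U_\tau\,d\tau-\int U\,d\tau .$$
2. *The set $S(t)=\operatorname{supp}\tau_t$ has positive capacity and lies in $\operatorname{supp}\sigma$. If $\Omega_t$ is the unbounded component of its complement, then $V_t=U$ outside $\Omega_t$.*
3. *Let $g_t$ be the Green function of $\Omega_t$ with pole at infinity, extended by zero outside $\Omega_t$. For $t,t'\in(0,1)$,*
$$V_{t'}\le V_t-(t'-t)g_t\quad\text{on }\mathbb C. \tag{5}$$
4. *$F$ is continuous and bounded above. As $t\to0$, we have $F(t)\to0$ and $V_t\to U$ locally uniformly.*

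**Proof:** The external field $U/(1-t)$ is continuous, and it exceeds $\log|z|$ by an amount tending to infinity. By ([20]: Theorem I.1.3) there is a unique maximizer $\tau_t$, with compact support and finite energy. Moreover, there is a constant $F(t)$ such that $V=U_{\tau_t}+F(t)$ satisfies $V\le U$ quasi-everywhere and $V\ge U$ on $S(t)$.

Both functions are subharmonic, so $V\le U$ everywhere. A potential whose restriction to the support is continuous is continuous on $\mathbb C$ ([20]: Theorem II.3.5). Thus $V$ is continuous. If $v$ is a competitor in Definition 2, then $v-V$ is subharmonic off $S(t)$, bounded above near infinity, and nonpositive on $S(t)$. Hence $v\le V$, which proves part 1.

Near a point of $S(t)\setminus\operatorname{supp}\sigma$, the subharmonic function $V_t-U$ would attain its maximum. It would then vanish near that point, and so would $\tau_t$, which is impossible. On a bounded component of $\mathbb C\setminus S(t)$, the function $U-V_t$ is subharmonic, nonnegative and zero on the boundary. This proves part 2.

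Outside $\Omega_t$, inequality (5) reads $V_{t'}\le U$. In $\Omega_t$ the function $V_{t'}-V_t+(t'-t)g_t$ is subharmonic and bounded, with nonpositive limits at quasi-every boundary point. The extended maximum principle gives (5).

Letting $z\to\infty$ in (5) gives $F(t')\le F(t)+(t'-t)\log\operatorname{cap}S(t)$. So $F$ is concave, and therefore continuous. Finally,

$$(1-t)U+t\min U\le V_t\le U .$$

This proves the convergence of $V_t$. Averaging over $|z|=M+1$ gives the remaining assertions about $F$. □

Under (A3) we write

$$E=\int U\,d\sigma=\iint\log|x-y|\,d\sigma(x)\,d\sigma(y).$$

**Lemma 3.** *Under (A1) and (A3), $\int_0^1F(t)\,dt=E/2$.*

**Proof:** Put $P(t)=\int U\,d\tau_t$ and

$$e(t)=\int U_{\tau_t}\,d\tau_t=P(t)-(1-t)F(t).$$

Let $J(t)=\Phi(\tau_t)=e(t)/2-P(t)$. The measure $\frac{1-t'}{1-t}\tau_t$ has mass $1-t'$, and inserting it in $\Phi$ gives

$$J(t')\ge J(t)+(t'-t)F(t)+\frac{(t'-t)^2}{2(1-t)^2}\,e(t).$$

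The same inequality holds with $t$ and $t'$ interchanged. Since $F$ is continuous and $e$ is locally bounded, $J'=F$.

As $t\to0$, we have $P(t)=\int V_t\,d\sigma-F(t)\to E$ and $e(t)\to E$. Hence $J(t)\to-E/2$. As $t\to1$, we have $P(t)\to0$ and

$$P(t)-(1-t)\sup F\le e(t)\le(1-t)^2\log(2M).$$

Hence $J(t)\to0$. □

## 2 The convergence of GMRES and of the Arnoldi matrices

In this section we pass to the limit in Lemma 1. For $0<t<1$ and $k=\lfloor tn\rfloor$ we put

$$\beta_n=\frac1n\log\operatorname{vol}C_k,\qquad \gamma_n=\frac1n\log\operatorname{vol}B_k,\qquad \ell_n(t)=\frac1n\log\pi_k .$$

**Definition 3.** A triple $(\beta,\gamma,\ell)$, consisting of two subharmonic functions on $\mathbb C$ and a number $\ell\in[-\infty,\infty)$, is *admissible at time $t$* if

$$\ell\le\beta,\qquad \beta+\gamma\le U,\qquad \gamma(z)=(1-t)\log|z|+o(1)\quad(z\to\infty).$$

**Lemma 4.** *Assume (A1) and fix $t$. Every subsequence has a further subsequence along which $\ell_n(t)\to\ell$, and $\beta_n\to\beta$, $\gamma_n\to\gamma$ in $L^1_{\rm loc}$, where $(\beta,\gamma,\ell)$ is admissible. Along it,*

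$$\limsup\beta_n(0)\le\beta(0),\qquad \limsup\gamma_n(0)\le\gamma(0).$$

**Proof:** We use the following compactness theorem ([15]: Theorem 4.1.9). A sequence of subharmonic functions on $\mathbb C$ that is locally bounded above either tends to $-\infty$ locally uniformly, or has a subsequence converging in $L^1_{\rm loc}$ to a subharmonic function. This function dominates the pointwise upper limit of the subsequence.

All singular values of $C_k(z)$ and $B_k(z)$ lie between $|z|-M$ and $|z|+M$. This gives the local upper bounds, excludes the first alternative, and determines the behaviour of $\gamma$ at infinity. The inequalities $\ell\le\beta$ and $\beta+\gamma\le U$ hold almost everywhere by (1), (3) and (4). They then hold everywhere, because a subharmonic function is the limit of its averages over small discs. □

**Lemma 5.** *Assume (A1), and let $(\beta,\gamma,\ell)$ be admissible at time $t$. Then $\gamma+\ell\le V_t$. If (A3) holds, then moreover:*

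1. *$\ell\le F(t)$, with equality if $\gamma+\ell=V_t$ at some point of $\Omega_t$;*
2. *if $\ell=F(t)$, then $\beta-\ell\le U-V_t$ on $\mathbb C$.*

**Proof:** Since $\gamma+\ell\le\gamma+\beta\le U$, the function $\gamma+\ell$ is a competitor in Definition 2.

Assume (A3) and $\ell>-\infty$. The function $\gamma+\ell-V_t$ is nonpositive and subharmonic in $\Omega_t\cup\{\infty\}$, with value $\ell-F(t)$ at infinity. If it vanishes at one point of this domain, it vanishes identically. This proves part 1.

If $\ell=F(t)$, it follows that $\gamma+\ell=V_t$ in $\Omega_t$. Hence $\beta-\ell\le U-V_t$ there. The function $U-V_t$ is continuous and vanishes on the compact set $\mathbb C\setminus\Omega_t$. Apply the maximum principle to $\beta-\ell$ on the $\delta$-neighbourhood of this set, whose boundary lies in $\Omega_t$. Letting $\delta\to0$ gives $\beta-\ell\le0$ on $\mathbb C\setminus\Omega_t$. □

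**Theorem 1.** *Assume (A1) and (A2). For every choice of starting residuals and every $t\in(0,1)$,*

$$\limsup_{n\to\infty}\frac1n\log\|r_{\lfloor tn\rfloor}\|\le R(t).$$

**Proof:** By (1) and (2),

$$\frac1n\log\|r_k\|\le\ell_n(t)+\gamma_n(0)-\frac1n\log|\det A_n|+\frac{\log M}{n}. \tag{6}$$

Take a subsequence that realizes the upper limit of the left-hand side, and refine it as in Lemma 4. The upper limit of the right-hand side is at most $\ell+\gamma(0)-U(0)$. By Lemma 5 this is at most $R(t)$. □

No eigenvector condition number occurs in Theorem 1, and the matrices may be defective. Sequences that differ by terms of rank $o(n)$ and of norm $o(1)$ obey the same bound, provided both are bounded and satisfy (A2). Their eigenvalues may be entirely different.

The next theorem describes the shape of the bound.

**Theorem 2.** *Assume (A1) and (A3). Then $g_t(0)$ is nondecreasing in $t$, and*

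$$R(t)=-\int_0^tg_s(0)\,ds .$$

*We have $R(t)=-ct$ on $(0,1)$ for some $c>0$ if and only if $\sigma$ is the equilibrium measure of its support and the origin lies in the unbounded component $\Omega$ of $\mathbb C\setminus\operatorname{supp}\sigma$.*

**Proof:** By (5), $-g_t(0)$ is a supergradient of the concave function $R$ at $t$. Also $R(t)\to0$ as $t\to0$. This proves the first assertions.

Suppose that $\sigma$ is an equilibrium measure. By continuity, $U=\min U$ on all of $\operatorname{supp}\sigma$. The maximum principle gives $V_t=(1-t)U+t\min U$. Hence $R(t)=-t(U(0)-\min U)$, and the slope is negative if $0\in\Omega$.

Conversely, let $R(t)=-ct$ with $c>0$. Then $0\in\Omega_t$ and $g_t(0)=c$ for all $t$. So (5) is an equality at the origin, and by the maximum principle throughout $\Omega_t$. Letting $t'\to0$ gives $U=V_t+tg_t$ in $\Omega_t$. By Lemma 2 this identity also holds outside $\Omega_t$.

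In particular $U$ is harmonic in $\Omega_t$. Since $S(t)\subset\operatorname{supp}\sigma$, it follows that $\Omega_t=\Omega$. Taking Laplacians, we obtain $\sigma=\tau_t+t\omega$, where $\omega$ is the equilibrium measure of $\operatorname{supp}\sigma$. Letting $t\to1$ gives $\sigma=\omega$. □

The number $e^{-g_t(0)}$ is the classical asymptotic reduction factor for a normal operator with spectrum $S(t)$. We now determine when GMRES actually converges with these factors.

**Definition 4.** Assume (A1) and (A3). The Krylov volume is *maximal* if there are integers $k_n\le n-1$ with $k_n/n\to1$ and

$$\liminf_{n\to\infty}\frac1{n^2}\log D_{k_n}\ge\frac E2 .$$

The next proof shows that the upper limit never exceeds $E/2$, which explains the name.

**Lemma 6.** *Under (A1) and (A3), the Krylov volume is maximal if and only if $\ell_n(t)\to F(t)$ for every $t\in(0,1)$.*

**Proof:** Lemmas 4 and 5 give $\limsup\ell_n(t)\le F(t)$. Since $h_j\le M$, we have $\ell_n\le\log M$ and

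$$\ell_n(t')\le\ell_n(t)+(t'-t+1/n)\log M\qquad(t'\ge t). \tag{7}$$

Furthermore,

$$\frac1{n^2}\log D_k=\int_0^{(k+1)/n}\ell_n(s)\,ds .$$

By Fatou's lemma and Lemma 3, $\limsup n^{-2}\log D_{k_n}\le E/2$ whenever $k_n/n\to1$.

Suppose that $\ell_n(t_0)\le F(t_0)-2\varepsilon$ along a subsequence. By (7) and the continuity of $F$, we have $\limsup\ell_n\le F-\varepsilon$ on some interval $(t_0,t_0+\delta)$ along this subsequence. The bound from Fatou's lemma then improves to $E/2-\varepsilon\delta$, so the volume is not maximal.

Conversely, let $\ell_n\to F$ pointwise. For fixed $t<1$, inequality (7) bounds $\ell_n$ from below on $[0,t]$ for large $n$. By dominated convergence, $n^{-2}\log D_{\lfloor tn\rfloor}\to\int_0^tF$. Letting $t$ tend to 1 sufficiently slowly with $n$ gives the required $k_n$. □

**Theorem 3.** *Assume (A1)–(A3). If the Krylov volume is maximal, then*

$$\lim_{n\to\infty}\frac1n\log\|r_{\lfloor tn\rfloor}\|=-\int_0^tg_s(0)\,ds\qquad\text{for all }t\in(0,1). \tag{8}$$

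*Conversely, suppose that $R<0$ on $(0,1)$, as is the case when the origin lies in the unbounded component of $\mathbb C\setminus\operatorname{supp}\sigma$. Then (8) implies that the Krylov volume is maximal.*

**Proof:** Fix $t$ and consider any subsequence as in Lemma 4. If the volume is maximal, then $\ell=F(t)$ by Lemma 6. From (1) and Lemma 5 we obtain

$$\liminf\frac1n\log\|r_k\|=\liminf\big(\ell_n(t)-\beta_n(0)\big)\ge\ell-\beta(0)\ge R(t).$$

Together with Theorems 1 and 2, this proves (8).

Conversely, (8) and (6) give $\gamma(0)+\ell\ge V_t(0)$. Since $R(t)<0$, the origin lies in $\Omega_t$. Lemma 5 now gives $\ell=F(t)$. This holds for every such subsequence and every $t$, so Lemma 6 applies. □

Thus a single scalar condition determines the whole convergence curve on the exponential scale. The following theorem identifies $S(t)$ in terms of the iteration.

**Theorem 4.** *Assume (A1) and (A3), and let the Krylov volume be maximal. Fix $t\in(0,1)$. Along every subsequence on which the Arnoldi matrices $H_{\lfloor tn\rfloor}$ satisfy (A1), their Brown measure $\mu$ satisfies*

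$$\sigma=t\mu+\tau_t .$$

Every subsequence contains such a subsequence. This follows from weak compactness and a diagonal argument, since singular values are Lipschitz functions of the shift.

**Proof:** Let $k=\lfloor tn\rfloor$, and let $H'$ be the trailing block of $H$ of order $n-k$. After refining the subsequence, we may assume that $H'$ has a Brown measure $\mu'$. Put $\beta=tU_\mu$ and $\gamma=(1-t)U_{\mu'}$. We first show that

$$\beta+\gamma=U, \tag{9}$$

which is a form of the additivity in [6].

Fix $z$ with $\beta(z)$ and $\gamma(z)$ finite. Let $X$ be $H-zI$ with the entry $h_k$ replaced by zero. It is block triangular, and its singular values have the limiting distribution $\rho_z$. For small $\varepsilon>0$, form $X^\varepsilon$ by raising to $\varepsilon$ all singular values of the two diagonal blocks that are smaller than $\varepsilon$. Let $N$ be their number. Then

$$\lim_{\varepsilon\to0}\lim_{n\to\infty}\frac1n\log|\det X^\varepsilon|=\beta(z)+\gamma(z).$$

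Since $\|X^\varepsilon-X\|\le\varepsilon$, we have $|\det X^\varepsilon|\le\prod_i(s_i(X)+\varepsilon)$. This gives $\beta(z)+\gamma(z)\le U(z)$.

For the reverse inequality, note that $X^\varepsilon-X$ has rank at most $N$, so that $s_{i+N}(X)\le s_i(X^\varepsilon)$. Block inversion gives $s_n(X^\varepsilon)\ge c\varepsilon^2$. Therefore

$$\prod_i\max\{s_i(X),c\varepsilon^2\}\le|\det X^\varepsilon|\,(c'/\varepsilon^2)^N,$$

with positive constants $c,c'$ independent of $n$ and $\varepsilon$. The logarithm is integrable for the limiting singular value distributions of both blocks. Hence $\limsup_n N/n=o(1/|\log\varepsilon|)$, and $U(z)\le\beta(z)+\gamma(z)$. This proves (9) almost everywhere, and thus everywhere.

Apart from zero rows, $C_k(z)$ is $H_k-zI$ with one additional row. So these matrices have the same limiting singular value distribution. As in (4), we get $\beta(z)\ge\limsup\beta_n(z)$, which is at least $F(t)$ by (1) and Lemma 6.

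The triple $(\beta,\gamma,F(t))$ is therefore admissible. Lemma 5 gives

$$\gamma+F(t)\le V_t,\qquad \beta-F(t)\le U-V_t .$$

By (9) both inequalities are equalities. Taking Laplacians in the second one completes the proof. □

Theorems 3 and 4 give an exact asymptotic form of the mechanism proposed in [23]. After $tn$ steps the Arnoldi matrix has reproduced the part $t\mu$ of $\sigma$, and GMRES converges at the rate belonging to the support of the remainder. The remainder is known in advance, since $\tau_t$ depends only on $\sigma$ and $t$. Section 3 shows that the Brown measures cannot be replaced here by the distributions of the eigenvalues and Ritz values.

It remains to find conditions under which the Krylov volume is maximal. One of them rests on the following estimate, whose constant does not depend on $n$. The proof uses a $\bar\partial$-argument of the kind familiar from the corona problem.

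**Lemma 7.** *Let $n\ge2$, $\|A\|\le M$, and $\eta=\inf_z s_{n-1}(B_0(z))>0$. For every monic polynomial $q$ of degree $n-1-k$,*

$$\frac1{\pi_k}\le\frac{7M^2}{\eta^2}\,\sup_{z\in\mathbb C}\frac{|q(z)|}{\operatorname{vol}B_0(z)} .$$

**Proof:** Write $B(z)=B_0(z)=B(0)-zL$, where $L$ consists of the last $n-1$ rows of the identity. All $h_j$ are positive, since otherwise $B(z)$ would lose rank at an eigenvalue of a trailing block.

Let $x(z)=\operatorname{adj}(zI-H)e_1$. Then $B(z)x(z)=0$ and $\|x(z)\|=\operatorname{vol}B(z)$. The component $x_{j+1}$ has degree $n-1-j$ and leading coefficient $\pi_j$. Hence $q=yx$ for a constant row vector $y$ with $y_{k+1}=1/\pi_k$. It suffices to bound $\|y\|$ in terms of $\varepsilon=\sup_z|yx(z)|/\|x(z)\|$.

Put $B^+=B^*(BB^*)^{-1}$ and $\Pi=I-B^+B=xx^*/\|x\|^2$. Since $\bar\partial B=0$ and $\bar\partial B^*=-L^*$, differentiation gives

$$\bar\partial B^+=-\Pi L^*(BB^*)^{-1}.$$

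The smooth function $u=yB^+$ tends to zero at infinity, and it satisfies

$$\|\bar\partial u(z)\|\le\frac{\varepsilon}{\max\{\eta,|z|-M\}^2}.$$

The Cauchy–Pompeiu formula and $\eta\le M$ now give

$$\|u(0)\|\le2\varepsilon\int_0^\infty\frac{dr}{\max\{\eta,r-M\}^2}\le\frac{6M\varepsilon}{\eta^2}.$$

Finally $y=u(0)B(0)+y\Pi(0)$, so that $\|y\|\le6M^2\varepsilon/\eta^2+\varepsilon\le7M^2\varepsilon/\eta^2$. □

By a *random* starting residual we mean one that is uniformly distributed on the unit sphere of $\mathbb C^n$.

**Theorem 5.** *Assume (A1) and (A3).*

1. *If the Krylov volume is maximal for some choice of starting residuals, then it is almost surely maximal for random starting residuals.*
2. *It is almost surely maximal for random starting residuals if the eigenvalues $\lambda_i$ of $A_n$ satisfy*
$$\liminf_{n\to\infty}\frac1{n^2}\sum_{i<j}\log|\lambda_i-\lambda_j|\ge\frac E2 . \tag{10}$$
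3. *It is maximal for given starting residuals if*
$$\frac1n\log\|\operatorname{adj}(zI-A_n)\,r_0\|\to U(z)\quad\text{locally uniformly in }\mathbb C. \tag{11}$$

**Proof:** 1. Let $b_0$ be the given residual and let $k=k_n$. Let $W$ have orthonormal columns spanning $b_0,\dots,A^kb_0$. The polynomial

$$f(b)=\det\big(W^*[b,Ab,\dots,A^kb]\big)$$

is homogeneous of degree $k+1$. We have $|f(b)|\le D_k(b)$, with equality at $b_0$.

Write a standard complex Gaussian vector as $b=\xi b_0+b'$, with $b'\perp b_0$. For fixed $b'$, the value $f(b)$ is a polynomial in $\xi$ of degree $k+1\le n$ with leading coefficient $f(b_0)$. The probability that $\xi$ is within $n^{-2}$ of a root is at most $n^{-3}$. So is the probability that $\|b\|>n^2$. By the Borel–Cantelli lemma, almost surely

$$D_k(b/\|b\|)\ge n^{-4n}D_k(b_0)$$

for all large $n$. The factor $n^{-4n}$ does not affect maximality.

2. For large $n$ the eigenvalues are distinct. Let the columns $y_j$ of $Y$ be unit left eigenvectors. A random unit vector $b$ satisfies $|y_j^*b|<1/n$ with probability at most $(n-1)/n^2$. Hence some unit vector $b$ has $|y_j^*b|\ge1/n$ for all $j$.

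The matrix $Y^*[b,Ab,\dots,A^{n-1}b]$ is a Vandermonde matrix whose rows are multiplied by the numbers $y_j^*b$. Hadamard's inequality gives $|\det Y|\le1$, and therefore

$$D_{n-1}(b)\ge n^{-n}\prod_{i<j}|\lambda_i-\lambda_j| .$$

Now apply part 1.

3. The norm in (11) is $\operatorname{vol}B_0(z)$, and

$$\operatorname{vol}B_0(z)\le s_{n-1}(B_0(z))\prod_{i=1}^{n-2}s_i(A_n-zI).$$

By (4) and (11), $s_{n-1}(B_0(z_n))\ge e^{-o(n)}$ along every convergent sequence $z_n$. For $|z|\ge M+1$ this singular value is at least 1. By compactness, $\eta\ge e^{-o(n)}$ in Lemma 7.

Fix $t$ and put $k=\lfloor tn\rfloor$. Choose monic polynomials $q_n$ of degree $n-1-k$, with zeros in $|z|\le M$, whose zero counting measures divided by $n$ converge to $\tau_t$. For $z_n\to z$, upper semicontinuity gives

$$\limsup\frac1n\log|q_n(z_n)|\le U_{\tau_t}(z)\le U(z)-F(t).$$

With (11), it follows that $|q_n|/\operatorname{vol}B_0\le e^{-nF(t)+o(n)}$ uniformly on compact sets. The same bound holds outside a sufficiently large disc, where the quotient is at most $(|z|+M)^{n-1-k}/(|z|-M)^{n-1}$.

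Lemma 7 gives $\liminf\ell_n(t)\ge F(t)$. The upper limit is at most $F(t)$ by Lemmas 4 and 5, so Lemma 6 completes the proof. □

Part 2 covers matrices whose eigenvalues follow the Brown measure and are separated well enough for their discrete energy to converge. The eigenvectors may be arbitrarily ill-conditioned. Part 3 also applies to matrices whose eigenvalues lie far from $\operatorname{supp}\sigma$.

We conclude that Theorem 1 is sharp arbitrarily close to a given sequence.

**Corollary 1.** *Assume (A1) and (A3). Suppose that $\|A_n^{-1}\|$ is bounded and that the normalized trace of every word in $A_n$ and $A_n^*$ converges. Then there are matrices $\Delta_n$ with $\|\Delta_n\|\to0$ such that (8) holds almost surely for $A_n+\Delta_n$ with random starting residuals.*

**Proof:** Perturbations with norm tending to zero preserve $\sigma$ and, since the inverses are bounded, (A1)–(A3). It is enough to arrange (10).

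Śniady [22] proved that, when the traces of all words converge, suitable Gaussian perturbations with norm tending to zero make the empirical eigenvalue distributions converge almost surely to the Brown measure. We may therefore assume that the eigenvalues of $A_n$ have the limiting distribution $\sigma$.

In a Schur form of $A_n$, add $\varepsilon\xi_i$ to the $i$-th diagonal entry, where the $\xi_i$ are independent and uniform on the unit circle. The expectation $\kappa_\varepsilon(x)$ of $\log|x+\varepsilon(\xi_1-\xi_2)|$ is continuous in $x$ and at least $\log|x|$. So the expectation of the normalized sum in (10) tends to

$$\tfrac12\iint\kappa_\varepsilon(x-y)\,d\sigma(x)\,d\sigma(y)\ge E/2 .$$

Choose a realization for which the sum is at least its expectation, and let $\varepsilon$ tend to zero sufficiently slowly with $n$. □

## 3 Examples

All examples in this section are treated analytically.

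We start with Toeplitz matrices $T_n(a)=(a_{i-j})$, where the $a_j$ are the Fourier coefficients of a continuous function $a$ on the unit circle. We use two classical results ([5]: Chapters 2 and 5).

- The singular values of $T_n(a)$ are asymptotically distributed as $|a|$.
- If $a$ has no zeros and has winding number zero, then $T_n(a)^{-1}$ exists and is uniformly bounded for large $n$.

Consequently, if $c$ is continuous, has no zeros and has winding number zero, and if $c_n\to c$ uniformly, then

$$\frac1n\log|\det T_n(c_n)|\to\frac1{2\pi}\int_0^{2\pi}\log|c(e^{i\theta})|\,d\theta. \tag{12}$$

The first result, applied to $a-z$, shows that the Brown measure is the distribution of the values of $a$. By the second, Theorem 1 applies to every continuous symbol without zeros and with winding number zero.

In the same way, Theorem 1 applies to uniformly bounded generalized locally Toeplitz sequences with a scalar symbol [12], provided they satisfy (A2). Such sequences arise from discretized differential operators with variable coefficients.

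For Toeplitz matrices with a simple symbol curve we obtain the exact limit, without perturbing the matrices.

**Corollary 2.** *Let $a$ be analytic near the unit circle, and injective with nonzero derivative on the circle. Suppose that the origin lies outside the image curve $\Gamma$. Then (8) holds almost surely for $T_n(a)$ with random starting residuals, where $\sigma$ is the distribution of the values of $a$. It also holds for $r_0=e_1$ if $\Gamma$ is positively oriented, and for $r_0=e_n$ otherwise.*

**Proof:** We have already verified (A1) and (A2). The measure $\sigma$ has a bounded density on a smooth curve, which gives (A3). Reversing the order of the unknowns reverses the orientation, so we may assume that it is positive. By Theorems 3 and 5, it suffices to prove (11) for $r_0=e_1$.

Let $z_n\to z$. The norm in (11) at $z_n$ is the volume of the last $n-1$ rows of $T_n(a-z_n)$. The required upper bound follows from (4). For the lower bound, note that the maximal minors of these rows include

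$$\det T_{n-1}\big(\zeta^{-1}(a(\zeta)-z_n)\big)\qquad\text{and}\qquad\det T_{n-1}\big(a(\zeta)-z_n\big).$$

If $z$ is inside $\Gamma$, then (12) applies to the first minor and gives the limit $U(z)$.

Let $z$ be on or outside $\Gamma$. Choose $r<1$ so close to 1 that $a$ maps $r\le|\zeta|<1$ into the interior of $\Gamma$. By a diagonal similarity, the second minor is unchanged if $a(\zeta)$ is replaced by $a(r\zeta)$. The symbol $a(r\zeta)-z$ has no zeros and has winding number zero, so (12) applies.

The resulting limit is the mean of $\log|a(r\zeta)-z|$ over the unit circle. It equals $U(z)$ outside $\Gamma$ by Cauchy's theorem, and on $\Gamma$ by continuity. This proves (11). □

For instance, take

$$a(\zeta)=\alpha+\frac{\zeta+c}{1+c\zeta},\qquad\alpha>1,\quad0\le c<1 .$$

The matrix $T_n(a)$ is similar to a single Jordan block, and $\sigma$ is supported on the circle $|z-\alpha|=1$. For $c=0$ the measure is uniform, and the limit curve in Corollary 2 is linear. For $c>0$ it is not uniform. By Theorem 2 the limit curve is then concave and not linear, so GMRES accelerates although there is only one eigenvalue.

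Our next examples are variants of the cyclic matrix in ([23]: Section 3). Let $\alpha>1$, $r_0=e_1$ and

$$A_n=\alpha I+\sum_{j=1}^{n-1}h_je_{j+1}e_j^T+e_1e_n^T .$$

For every $k<n$, all Ritz values equal $\alpha$.

The case $h_j=1$ is the one in [23], where linear convergence was observed. Here $\sigma$ is the equilibrium measure of $|z-\alpha|=1$. We have $E=0$ and $D_{n-1}=1$, so (8) holds with $R(t)=-t\log\alpha$.

Now take $h_j=(1-j/n)^{1/2}$. Divide the matrix into diagonal blocks of order about $\sqrt n$, make the weights constant in each block, and close each block to a circulant. These are changes of norm $o(1)$ and of rank $o(n)$, and the resulting matrix is normal. Its eigenvalues show that $\sigma$ is the uniform measure on the disc $|z-\alpha|\le1$.

In this disc $U(z)=(|z-\alpha|^2-1)/2$, so that $E=-1/4$. Assumption (A2) follows from $\det A_n=\alpha^n\pm\pi_{n-1}$. Moreover,

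$$\frac1{n^2}\log D_{n-1}\to\frac12\int_0^1(1-x)\log(1-x)\,dx=-\frac18 ,$$

so the Krylov volume is maximal. The measure $\tau_t$ is the restriction of $\sigma$ to $|z-\alpha|\le\sqrt{1-t}$, and (8) becomes

$$\frac1n\log\|r_{\lfloor tn\rfloor}\|\to\int_0^t\log\frac{\sqrt{1-s}}{\alpha}\,ds. \tag{13}$$

By Theorem 5 the same limit holds almost surely for random starting residuals.

In this example the eigenvalues lie on a circle about $\alpha$ whose radius tends to $e^{-1/2}$. They would predict linear convergence with factor $e^{-1/2}/\alpha$, which is exponentially too optimistic for every $t\in(0,1)$. With $r_0=e_1$, no Ritz value approaches an eigenvalue before the last step. Nevertheless the convergence is superlinear, and the Brown measure of the Arnoldi matrices fills the annulus $\sqrt{1-t}\le|z-\alpha|\le1$.

Finally we show that neither (A2) nor the volume condition can be omitted. If we take $0<\alpha<1$ in the last example, (A1) and (A3) still hold. Formula (1) gives

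$$\|r_k\|^{-2}=\sum_{j=0}^k\frac{\alpha^{2j}}{\pi_j^2}.$$

The limit of $n^{-1}\log\|r_{\lfloor tn\rfloor}\|$ is now the minimum of zero and the integral in (13). For $t>1-\alpha^2$ this exceeds

$$R(t)=\int_0^t\min\Big\{0,\ \log\frac{\sqrt{1-s}}\alpha\Big\}\,ds .$$

So Theorem 1 is false without (A2).

For $\alpha>1$, the matrices $A_n\oplus A_n$ satisfy (A1)–(A3) with the same Brown measure as $A_n$. GMRES terminates for them after at most half as many steps as their order. Their Krylov volume is never maximal, and (8) fails.

## 4 Conclusions

For bounded sequences with limiting shifted singular value distributions and the determinant condition (A2), the Brown measure gives a concave upper bound for the limiting logarithmic GMRES convergence curve, whatever the eigenvectors and right-hand sides. If its potential is continuous and the Krylov volume is maximal, this bound is the exact curve. The explanation of superlinear convergence in [23] then holds in a precise form, with eigenvalues and Ritz values replaced by Brown measures. An equilibrium problem predicts which part of the measure is removed in each phase.

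Our analysis does not describe individual reduction factors, or the first $o(n)$ steps. When the Krylov volume is not maximal it gives only the upper bound, and the exact curve in that case remains to be determined.

## References

[1] B. Beckermann, *On a conjecture of E. A. Rakhmanov*, Constr. Approx., **16**, 2000, 427–448.

[2] B. Beckermann and A. B. J. Kuijlaars, *Superlinear convergence of conjugate gradients*, SIAM J. Numer. Anal., **39**, 2001, 300–329.

[3] B. Beckermann and A. B. J. Kuijlaars, *On the sharpness of an asymptotic error estimate for conjugate gradients*, BIT, **41**, 2001, 856–867.

[4] J. Blechta, *Stability of linear GMRES convergence with respect to compact perturbations*, SIAM J. Matrix Anal. Appl., **42**, 2021, 436–447.

[5] A. Böttcher and B. Silbermann, *Introduction to Large Truncated Toeplitz Matrices*, Springer, New York, 1999.

[6] L. G. Brown, *Lidskii's theorem in the type II case*, in: Geometric Methods in Operator Algebras (Kyoto, 1983), Longman, Harlow, 1986, 1–35.

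[7] V. S. Buyarov and E. A. Rakhmanov, *Families of equilibrium measures in an external field on the real axis*, Sb. Math., **190**, 1999, 791–802.

[8] T. Chen, A. Greenbaum and T. Trogdon, *GMRES, pseudospectra, and Crouzeix's conjecture for shifted and scaled Ginibre matrices*, arXiv:2303.02042, 2023.

[9] P. D. Dragnev and E. B. Saff, *Constrained energy problems with applications to orthogonal polynomials of a discrete variable*, J. Anal. Math., **72**, 1997, 223–259.

[10] J. Duintjer Tebbens and G. Meurant, *Any Ritz value behavior is possible for Arnoldi and for GMRES*, SIAM J. Matrix Anal. Appl., **33**, 2012, 958–978.

[11] M. Embree, *How descriptive are GMRES convergence bounds?*, arXiv:2209.01231, 2022.

[12] C. Garoni and S. Serra-Capizzano, *Generalized Locally Toeplitz Sequences: Theory and Applications*, Vol. I, Springer, Cham, 2017.

[13] A. Greenbaum, V. Pták and Z. Strakoš, *Any nonincreasing convergence curve is possible for GMRES*, SIAM J. Matrix Anal. Appl., **17**, 1996, 465–469.

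[14] S. Helsen, A. B. J. Kuijlaars and M. Van Barel, *Convergence of the isometric Arnoldi process*, SIAM J. Matrix Anal. Appl., **26**, 2005, 782–809.

[15] L. Hörmander, *The Analysis of Linear Partial Differential Operators I*, second edition, Springer, Berlin, 1990.

[16] A. B. J. Kuijlaars, *Which eigenvalues are found by the Lanczos method?*, SIAM J. Matrix Anal. Appl., **22**, 2000, 306–321.

[17] I. Moret, *A note on the superlinear convergence of GMRES*, SIAM J. Numer. Anal., **34**, 1997, 513–516.

[18] E. A. Rakhmanov, *Equilibrium measure and the distribution of zeros of the extremal polynomials of a discrete variable*, Sb. Math., **187**, 1996, 1213–1228.

[19] Y. Saad and M. H. Schultz, *GMRES: a generalized minimal residual algorithm for solving nonsymmetric linear systems*, SIAM J. Sci. Stat. Comput., **7**, 1986, 856–869.

[20] E. B. Saff and V. Totik, *Logarithmic Potentials with External Fields*, Springer, Berlin, 1997.

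[21] R. Shah, N. Srivastava and E. Zeng, *Sparse pseudospectral shattering*, arXiv:2411.19926, 2024.

[22] P. Śniady, *Random regularization of Brown spectral measure*, J. Funct. Anal., **193**, 2002, 291–313.

[23] H. A. van der Vorst and C. Vuik, *The superlinear convergence behaviour of GMRES*, J. Comput. Appl. Math., **48**, 1993, 327–341; also Report 90-77, Delft University of Technology.
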